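\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.2cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\A}{\mathscr{A}}
\newcommand{\Cc}{\mathscr{C}}
\newcommand{\Ee}{\mathscr{E}}
\newcommand{\Rr}{\mathscr{R}}
\newcommand{\Ll}{\mathscr{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\chw}{\chi_\omega}
\DeclareMathOperator{\sign}{sign}

\title{Sharp sensitivity to measurement noise in the stabilization\\ of the heat equation with localized disturbance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
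We consider a multidimensional heat equation in which the control and an unknown disturbance of size at most $D$ act on the same subdomain. Calle, Guzm\'an and Parada showed that a sign feedback rejects the disturbance exactly when the state is known exactly. We ask what is possible when the state is measured with an $L^2$ error of size at most $\eps$. If the control region satisfies a two-sided cone condition at one point inside the domain and $D/\eps$ is large, the least worst-case asymptotic error is of order $\eps\sqrt{\log(D/\eps)}$. The lower bound holds for every causal controller whose trajectories can be continued, whatever its amplitude or memory. The upper bound holds for every open control region. For a Lipschitz control region compactly contained in the domain, it is attained, with any prescribed decay rate, by a dynamic sign feedback that does not depend on $\eps$ and is exact when $\eps=0$. In comparison, the static feedback of Calle, Guzm\'an and Parada has a worst-case error at least of order $D^{1/3}\eps^{2/3}$ for small $\eps/D$.
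\end{abstract}

\section{Introduction}

A feedback law for a distributed system faces two kinds of uncertainty: disturbances acting on the equation, and errors in the measurement of the state. When the disturbance enters through the same channel as the control, a discontinuous feedback can cancel it. In finite dimension this comes at no cost in sensitivity to noise. If the whole state is measured with a small error $\eps$, a sliding mode controller confines it to a ball of radius $C\eps$, where $C$ does not depend on the bound $D$ of the disturbance. We refer to \cite{utkin} for this theory and to \cite{orlov} for the sign feedback in Hilbert spaces.

For the multidimensional heat equation controlled from a subdomain, Xiang \cite{xiang} obtained rapid stabilization by the frequency Lyapunov method, and Zheng and Li \cite{zl} obtained asymptotic stabilization in the presence of a disturbance. Calle, Guzm\'an and Parada \cite{cgp} added a multivalued sign term to Xiang's feedback. They proved that a bounded disturbance acting on the control region is then rejected exactly, at any prescribed exponential rate.\footnote{The main theorem of \cite{cgp} is stated with prefactor one. The Lyapunov computation given there produces a prefactor that depends on the rate, and we understand the result in that form.} The method has since been extended to the Stokes and Navier--Stokes systems \cite{cgpp}. Other recent works address robust fixed-time stabilization in Hilbert spaces \cite{lrc} and the dependence of the prefactor on the decay rate \cite{qw,xxz}. The feedback laws of \cite{cgp,cgpp} are evaluated on the exact state, so these results do not say how accurate a sensor must be in order to obtain a given precision.

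Optimal accuracy under bounded noise is well understood for the differentiation of signals, see Levant \cite{levant} and Seeber and Haimovich \cite{sh}. From these works we take the goal of a single algorithm that is exact without noise and has the optimal order of accuracy at every noise level. Lower bounds in that literature compare two signals that the algorithm cannot distinguish. A recent example for sampled control of a double integrator is \cite[Proposition 1]{zafh}. For one-dimensional parabolic equations, Karafyllis and Krstic \cite{kk} proved a limitation of a different kind: linear boundary feedback cannot make the input-to-state gain arbitrarily small. We are not aware of an earlier determination of the optimal accuracy under measurement noise for the problem of \cite{cgp}.

The contribution of this paper is to determine that accuracy up to constants. Under a cone condition at one point of the edge of the control region, and for large $D/\eps$, it is
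\[
\eps\sqrt{\log(D/\eps)}.
\]
In particular, the finite-dimensional estimate $C\eps$ cannot be achieved, although the whole state is measured and the control is unconstrained. We also show that the feedback of \cite{cgp} misses the optimal order by a power of $D/\eps$. For interior Lipschitz control regions, we construct a feedback that has the optimal order and retains exact rejection and rapid decay.

The logarithm has the following origin. A short pulse of disturbance near the edge of the control region sends heat across the edge. If the response has norm at most $\eps$, the noise can hide it. Heat that has travelled a distance $r$ outside the control region takes a time of order $r^2$ to remove, and meanwhile further pulses can be sent at the scales $r/2,r/4,\dots$. About $\log(D/\eps)$ scales are available, and their contributions are orthogonal. The difficulty is that an unconstrained control \emph{can} remove heat arbitrarily fast, since the equation is null controllable in any time. We therefore introduce an increasing family of quadratic functionals, each of which can decrease only if the next one is larger. This allows the comparison of two indistinguishable signals to be iterated, with the same gain at each scale.

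Section \ref{sec:ps} states the problem and the results. Section \ref{sec:ms} establishes the multiscale inequality, from which Section \ref{sec:dd} deduces the lower bound. The controllers are constructed in Section \ref{sec:fd}, and the closed-loop differential inclusion is solved in Section \ref{sec:wp}. Section \ref{sec:cr} contains comments and open questions. The appendix treats the feedback of \cite{cgp}.

\section{Problem Statement}\label{sec:ps}

Let $\Omega\subset\mathbb{R}^n$, $n\geq1$, be a bounded connected open set with smooth boundary, and let $\omega\subset\Omega$ be open and nonempty. We study
\begin{equation}\label{P}\tag{P}
\left\{\begin{array}{ll}
y_t-\Delta y=\chw(u+d),\quad&(t,x)\in(0,\infty)\times\Omega,\\
y=0,&(t,x)\in(0,\infty)\times\partial\Omega,\\
y(0,x)=y_0(x),&x\in\Omega,
\end{array}\right.
\end{equation}
where the control $u$ has access only to the measurement
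\[
m(t)=y(t)+\eta(t).
\]

We write $H=L^2(\Omega)$, with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$. The operator $\A=-\Delta$, with domain $H^2(\Omega)\cap H^1_0(\Omega)$, has eigenvalues $0<\tau_1\leq\tau_2\leq\dots$ and orthonormal eigenfunctions $e_i$. We denote by $P_N$ the orthogonal projection onto the span of $e_1,\dots,e_N$, and set $P_N^\perp=I-P_N$. Solutions are mild solutions, continuous with values in $H$. The multivalued sign is
\[
\sign(f)=\{\xi\in H:\ \|\xi\|\leq1,\ (\xi,f)=\|f\|\},
\]
that is, $f/\|f\|$ if $f\neq0$ and the closed unit ball if $f=0$.

The disturbance $d$ and the noise $\eta$ are unknown measurable $H$-valued functions. For some $D>0$ and $\eps\geq0$ they satisfy:
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item\label{A1} $\|d(t)\|\leq D$ for every $t$.
\item\label{A2} $\|\eta(t)\|\leq\eps$ for every $t$.
\end{enumerate}
We use two geometric conditions, of which the second implies the first.
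\begin{enumerate}[label=\textbf{(G\arabic*)}]
\item\label{G1} There are $x_0\in\Omega$, open balls $B^-,B^+\subset\mathbb{R}^n$ and $r_0>0$ such that $x_0+rB^-\subset\omega$ and $x_0+rB^+\subset\Omega\setminus\omega$ for all $r\in(0,r_0]$.
\item\label{G2} $\overline\omega\subset\Omega$, and $\omega$ has Lipschitz boundary.
\end{enumerate}

In order to cover multivalued and dynamic laws together, we describe a controller by the pairs of signals that it allows.

\begin{defi}\label{def:ctrl}
A \emph{causal controller} is a family $(\mathscr{K}_T)_{T>0}$, where $\mathscr{K}_T$ is a set of pairs $(m,u)$ with $m:[0,T]\to H$ bounded and measurable and $u\in L^1(0,T;H)$. A \emph{trajectory} on $[0,T_0]$, $T_0\geq0$, or on $[0,\infty)$, is a quadruple $(y,u,d,\eta)$ that satisfies \eqref{P}, \ref{A1} and \ref{A2} on that interval, with $(y+\eta,u)|_{[0,T]}\in\mathscr{K}_T$ for every $T>0$ in the interval. The controller is \emph{admissible} if every trajectory on an interval $[0,T_0]$ can be continued to $[0,\infty)$ with $d(t)=\eta(t)=0$ for $t>T_0$.
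\end{defi}

Static, dynamic, time-varying, sampled and delayed feedback laws are all admissible, provided that their solutions can be continued. Uniqueness is not required, and the controller may depend on $\eps$, $D$ and $y_0$. Our main result is the following lower bound.

\begin{thm}\label{thm:low}
Assume \ref{G1}. There are $c>0$ and $k_0\geq16$, depending only on $\Omega$ and $\omega$, with the following property. Let $\eps>0$ and $D\geq k_0\eps$. For every admissible controller and every $y_0\in H$, there is a trajectory starting from $y_0$ such that
\begin{equation}\label{eq:low}
\limsup_{t\to\infty}\|y(t)\|\geq c\,\eps\sqrt{\log(D/\eps)}.
\end{equation}
\end{thm}

The next two theorems show that this order is attained. In both, $C_\lambda$ depends only on $\Omega$, $\omega$ and $\lambda$.

\begin{thm}\label{thm:up}
Assume \ref{G2}, and let $D,\lambda>0$. The dynamic feedback \eqref{eq:law}, which has an internal state $z\in H$ and does not depend on $\eps$, has the following property. For all $\eps\geq0$, all $y_0,z_0\in H$ and all $d,\eta$ satisfying \ref{A1} and \ref{A2}, the closed-loop system has a unique global solution, and
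\begin{equation}\label{eq:up}
\|y(t)\|\leq C_\lambda e^{-\lambda t}\big(\|y_0\|+\|z_0\|\big)+C\eps\sqrt{\log(2+D/\eps)}+C_\lambda\eps,\qquad t\geq0.
\end{equation}
Here $C$ depends only on $\Omega$ and $\omega$, and the last two terms are zero when $\eps=0$.
\end{thm}

\begin{thm}\label{thm:any}
Let $\omega\subset\Omega$ be any nonempty open set, and let $D,\eps>0$. Set
\[
R=\eps\left(1+\sqrt{\log\Big(1+\frac{D}{\tau_1\eps}\Big)}\right).
\]
There is an admissible linear controller, depending on $D/\eps$, all of whose trajectories satisfy
\begin{equation}\label{eq:any}
\|y(t)\|\leq e^{-\tau_1t}\|y_0\|+12R,\qquad t\geq0.
\end{equation}
For every $\lambda>0$ there is also such a controller with $\|y(t)\|\leq C_\lambda\big(e^{-\lambda t}\|y_0\|+R\big)$.
\end{thm}

Thus, under \ref{G1} and for $D\geq k_0\eps>0$,
\[
\inf_{\text{admissible controllers}}\ \sup_{\text{trajectories}}\ \limsup_{t\to\infty}\|y(t)\|\ \asymp\ \eps\sqrt{\log(D/\eps)},
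\]
with constants depending only on $\Omega$ and $\omega$.

Theorem \ref{thm:low} also has a consequence in the absence of noise. The sign is often replaced by a Lipschitz function of large slope $L$, in the expectation of a residual error $O(D/L)$. No Lipschitz feedback achieves this.

\begin{cor}\label{cor:lip}
Assume \ref{G1}. Let $F:H\to H$ be $L$-Lipschitz, with $L\geq k_0$. For every $y_0\in H$ there is $d$ satisfying \ref{A1} such that the solution of \eqref{P} with $u=F(y)$ satisfies
\[
\limsup_{t\to\infty}\|y(t)\|\geq\frac{cD}{2}\,\frac{\sqrt{\log L}}{L}.
\]
\end{cor}

Finally, we evaluate the feedback of \cite{cgp} on the measurement, allowing a larger gain $D'\geq D$:
\begin{equation}\label{eq:cgp}
u\in-\gamma P_Nm-D'\sign(\chw\Cc m),\qquad\Cc=\mu P_N+P_N^\perp.
\end{equation}
The choice made in \cite{cgp} is $D'=D$, with $N,\gamma,\mu$ determined by the decay rate.

\begin{prop}\label{prop:cgp}
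Fix $N\geq0$, $\gamma\geq0$ and $\mu\geq1$. There is $c'>0$, depending only on $\Omega,\omega,N,\gamma,\mu$, such that the following hold for $0<\eps\leq c'D$.
\begin{enumerate}[label=(\roman*)]
\item If $D'=D$, there are time-independent $d,\eta$ satisfying \ref{A1} and \ref{A2} for which \eqref{P} with \eqref{eq:cgp} has an equilibrium of norm at least $c'D^{1/3}\eps^{2/3}$.
\item If \ref{G2} holds and $D'\geq D$, there is a time-independent $\eta$ satisfying \ref{A2} for which \eqref{P} with \eqref{eq:cgp} and $d=0$ has an equilibrium of norm at least $c'D^{1/4}\eps^{3/4}$.
\end{enumerate}
\end{prop}

Table \ref{tab} collects these results.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|l}
Controller&Control region&Worst-case asymptotic error\\\hline
Static sign \eqref{eq:cgp}, $D'=D$&any&$\gtrsim D^{1/3}\eps^{2/3}$\\
Static sign \eqref{eq:cgp}, $D'\geq D$&\ref{G2}&$\gtrsim D^{1/4}\eps^{3/4}$\\
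Any admissible controller&\ref{G1}&$\gtrsim\eps\sqrt{\log(D/\eps)}$\\
Dynamic sign \eqref{eq:law}, independent of $\eps$&\ref{G2}&$\lesssim\eps\sqrt{\log(D/\eps)}$\\
Linear \eqref{eq:lin}, tuned to $D/\eps$&any&$\lesssim\eps\sqrt{\log(D/\eps)}$
\end{tabular}
\caption{Effect of measurement noise when $D/\eps$ is large.}\label{tab}
\end{table}

\begin{rem}
Some geometric condition is necessary in Theorem \ref{thm:low}. The logarithm disappears if $\omega=\Omega$, and also if the disturbance is confined to a fixed compact subset of $\omega$. See Remark \ref{rem:nolog}.
\end{rem}

\section{Multiscale Inequality}\label{sec:ms}

In this section and the next we assume \ref{G1}, with $x_0=0$. After replacing each of $B^\pm$ by a dilate of a smaller ball and decreasing $r_0$, we may suppose that
\[
B^\pm\subset\{1/2<|x|<1\},\qquad B(0,r_0)\subset\Omega,\qquad r_0\leq1/2.
\]
Set $r_j=2^{-j}r_0$ for $j\geq0$. The balls $r_jB^+$ are pairwise disjoint and do not meet $\omega$. Fix a nonnegative function $\phi\in C_c^\infty(B^+)$ of Gevrey class $2$ with $\|\phi\|_{L^2}=1$, and put $\phi_j(x)=r_j^{-n/2}\phi(x/r_j)$.

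\begin{prop}\label{prop:ms}
There are $K\geq1$ and quadratic forms $0=V_0\leq V_1\leq V_2\leq\dots$ on $H$ such that, for every $j\geq0$:
\begin{enumerate}
\item $V_j(y)\leq2\|y\|^2$ for all $y\in H$.
\item $V_{j+1}(y)-V_j(y)\geq\frac12(y,\phi_j)^2$ for all $y\in H$.
\item Along every solution of \eqref{P}, with arbitrary locally integrable $u$ and $d$, the function $V_j(y(t))$ is of class $C^1$ and
\begin{equation}\label{eq:ms}
\Big|\frac{d}{dt}V_j(y)\Big|\leq\frac{3K}{r_j^2}\big(V_{j+1}(y)-V_j(y)\big).
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
The Gevrey estimates give $\|\Delta^p\phi\|_{L^2}\leq C^{p+1}((2p)!)^2$. The $p$-th root of the right-hand side grows polynomially in $p$. Hence there is $K\geq1$ such that
\[
\|\Delta^p\phi\|_{L^2}\leq2^{-p}M_p\quad\text{for all }p\geq0,\qquad\text{where }M_p=K^p2^{p(p-1)}.
\]
For $i,p\geq0$ define
\[
\phi_{i,p}(x)=M_p^{-1}r_i^{-n/2}(\Delta^p\phi)(x/r_i).
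\]
This function is supported in $r_iB^+$ and has norm at most $2^{-p}$, and $\phi_{i,0}=\phi_i$. Since $M_{p+1}/M_p=K4^p$, we have
\begin{equation}\label{eq:chain}
\Delta\phi_{i,p}=Kr_{i+p}^{-2}\,\phi_{i,p+1}.
\end{equation}
We group these functions according to the value of $i+p$, and set
\[
E_l(y)=\sum_{i+p=l}(y,\phi_{i,p})^2,\qquad V_j(y)=\sum_{0\leq l<j}(1-2^{l-j})E_l(y).
\]
Then
\[
V_j(y)\leq\sum_{i,p\geq0}4^{-p}\|y\|^2_{L^2(r_iB^+)}\leq\frac43\|y\|^2,
\]
which is the first assertion. Moreover,
\begin{equation}\label{eq:diff}
V_{j+1}-V_j=\frac12\sum_{l=0}^j2^{l-j}E_l.
\end{equation}
This gives monotonicity in $j$ and the second assertion.

Each $\phi_{i,p}$ vanishes on $\omega$. Testing \eqref{P} with it and using \eqref{eq:chain}, we find
\[
\frac{d}{dt}(y,\phi_{i,p})=Kr_{i+p}^{-2}(y,\phi_{i,p+1}),
\]
whatever $u$ and $d$ are. Consequently $E_l(y(t))$ is $C^1$, with $|\frac{d}{dt}E_l|\leq Kr_l^{-2}(E_l+E_{l+1})$. Summing over $l<j$ gives
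\[
\Big|\frac{d}{dt}V_j\Big|\leq\frac{K}{r_j^2}\sum_{0\leq l<j}4^{l-j}(E_l+E_{l+1})\leq\frac{5K}{4r_j^2}\sum_{l=0}^j4^{l-j}E_l.
\]
Since $4^{l-j}\leq2^{l-j}$, inequality \eqref{eq:ms} follows from \eqref{eq:diff}.
\end{proof}

\begin{rem}
The control does not appear in \eqref{eq:ms}. It can lower $V_j$ quickly only while $V_{j+1}-V_j$ is large, which requires the state itself to be large.
\end{rem}

\section{Disturbance Design}\label{sec:dd}

We now construct the disturbance and the noise of Theorem \ref{thm:low}, one scale at a time.

\subsection{Hidden pulses}

Fix a nonnegative $g\in C_c^\infty(B^-)$ with $\|g\|_{L^2}=1$. The function $g_j(x)=r_j^{-n/2}g(x/r_j)$ has norm one and is supported in $\omega$. Let
\[
b_j(t)=r_j^{-2}\int_0^te^{-s\A}g_j\,ds.
\]

\begin{lem}\label{lem:pulse}
There is $\beta>0$ such that, for all $j\geq0$,
\[
\|b_j(t)\|\leq1\quad\text{for }0\leq t\leq r_j^2,\qquad(b_j(r_j^2),\phi_j)\geq\beta.
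\]
\end{lem}

\begin{proof}
The first inequality holds because $e^{-s\A}$ is a contraction. By the maximum principle, the Dirichlet heat kernel of $\Omega$ dominates that of $B(0,r_j)$. After rescaling, this gives
\[
(b_j(r_j^2),\phi_j)\geq\beta:=\int_0^1\big(e^{s\Delta_1}g,\phi\big)_{L^2(B(0,1))}\,ds,
\]
where $\Delta_1$ is the Dirichlet Laplacian of the unit ball. Its heat kernel is positive, so $\beta>0$.
\end{proof}

\subsection{Passing to the next scale}

Set $\kappa=\beta^2e^{-3K}/8$, and fix an admissible controller.

\begin{lem}\label{lem:step}
Let $j\geq0$ satisfy $0<\eps r_j^{-2}\leq D$. Every trajectory on $[0,T]$ with $V_j(y(T))\geq j\kappa\eps^2$ can be continued to a trajectory on some interval $[0,T']$, with $T\leq T'\leq T+r_j^2$, such that
\[
V_{j+1}(y(T'))\geq(j+1)\kappa\eps^2.
\]
\end{lem}

\begin{proof}
By admissibility, the trajectory has a continuation with $d=\eta=0$ for $t>T$. Call its state $y^0$ and its control $u$. On $(T,T+r_j^2]$ define a second continuation, with the same control, by
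\[
y^1(t)=y^0(t)+\eps b_j(t-T),\qquad d(t)=\eps r_j^{-2}g_j,\qquad\eta(t)=-\eps b_j(t-T).
\]
It satisfies \eqref{P}, \ref{A1} and \ref{A2}. Its pair $(m,u)$ is that of the first continuation, so it is also a trajectory of the controller.

Suppose that the conclusion fails. Then $V_{j+1}(y^i(t))<(j+1)\kappa\eps^2$ for $i=0,1$ and all $t\in[T,T+r_j^2]$. Set
\[
\rho_i(t)=(j+1)\kappa\eps^2-V_j(y^i(t)).
\]
We have $\rho_i(T)\leq\kappa\eps^2$ and $0\leq V_{j+1}(y^i)-V_j(y^i)<\rho_i$. By \eqref{eq:ms}, $\rho_i'\leq3Kr_j^{-2}\rho_i$. Gronwall's inequality yields $\rho_i\leq e^{3K}\kappa\eps^2=\beta^2\eps^2/8$ on $[T,T+r_j^2]$. The second assertion of Proposition \ref{prop:ms} now gives
\[
\big|(y^i(T+r_j^2),\phi_j)\big|<\frac{\beta\eps}{2},\qquad i=0,1.
\]
By Lemma \ref{lem:pulse}, these two inner products differ by at least $\beta\eps$. This is a contradiction.
\end{proof}

\subsection{The lower bound}

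\begin{proof}[Proof of Theorem \ref{thm:low}]
Take $k_0=r_0^{-4}$. Let $J$ be the number of integers $j\geq0$ with $\eps r_j^{-2}\leq D$, that is, with $4^j\leq r_0^2D/\eps$. For $D\geq k_0\eps$,
\[
J\geq\log_4(r_0^2D/\eps)\geq\tfrac12\log_4(D/\eps).
\]
Consider any trajectory on $[0,T]$. Since $V_0=0$, Lemma \ref{lem:step} applies successively for $j=0,\dots,J-1$. These steps take a total time of at most $\sum_jr_j^2=4r_0^2/3<1$. We obtain a continuation up to a time $T^*\in[T,T+1)$ at which
\[
\|y(T^*)\|^2\geq\tfrac12V_J(y(T^*))\geq\tfrac12J\kappa\eps^2\geq c^2\eps^2\log(D/\eps),\qquad c^2=\frac{\kappa}{4\log4}.
\]
Continue up to time $T+1$ with $d=\eta=0$. Performing this construction for $T=0,1,2,\dots$ produces a trajectory on $[0,\infty)$ that satisfies \eqref{eq:low}.
\end{proof}

\begin{rem}
A single round shows that the same level is reached in any prescribed time interval of length one, with $d$ and $\eta$ vanishing outside that interval. So the additional hypothesis $d\in L^1(0,\infty;H)$, made in \cite{cgp}, does not allow a better order in estimates of the form \eqref{eq:up}.
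\end{rem}

\begin{proof}[Proof of Corollary \ref{cor:lip}]
The controller $u=F(m)$ is admissible. Apply Theorem \ref{thm:low} to it with the disturbance bound $D/2$ and with $\eps=D/(2L)$. The resulting state solves \eqref{P} with the control $F(y)$ and the disturbance $d+F(y+\eta)-F(y)$, whose norm is at most $D/2+L\eps=D$.
\end{proof}

\section{Feedback Design}\label{sec:fd}

As in \cite{cgp}, we write $u=\tilde u+\hat u$, where $\tilde u$ sets the decay rate and $\hat u$ opposes the disturbance. In both upper bounds, the logarithm comes from the following elementary estimate, which is in the spirit of the Brezis--Gallou\"et inequality \cite{bg}. For $h>0$ put
\[
\ell(h)=\sqrt{\log\big(1+1/(\tau_1h)\big)}.
\]

\begin{lem}\label{lem:log}
Let $\Ll\geq\tau_1$ be a self-adjoint operator on $H$, and let $h>0$. Then
\begin{equation}\label{eq:log}
\int_h^\infty\|\Ll e^{-s\Ll}\varphi\|\,ds\leq\ell(h)\|\varphi\|,\qquad\varphi\in H.
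\end{equation}
Moreover, if $x'+\Ll x=f$ with $f$ bounded and measurable, then
\begin{equation}\label{eq:log2}
\|x(t)\|\leq e^{-\tau_1t}\|x(0)\|+h\sup_s\|f(s)\|+\ell(h)\sup_s\|\Ll^{-1}f(s)\|.
\end{equation}
\end{lem}

\begin{proof}
For $\tau\geq\tau_1$ we have
\[
\int_0^\infty(s+\tau_1s^2)\tau^2e^{-2s\tau}\,ds=\frac14+\frac{\tau_1}{4\tau}\leq1,\qquad\int_h^\infty\frac{ds}{s+\tau_1s^2}=\ell(h)^2.
\]
The spectral theorem and the Cauchy--Schwarz inequality give \eqref{eq:log}. To obtain \eqref{eq:log2}, test Duhamel's formula with a unit vector $\varphi$ and split the integral $\int_0^t(f(t-s),e^{-s\Ll}\varphi)\,ds$ at $s=h$. For $s>h$, write the integrand as $(\Ll^{-1}f(t-s),\Ll e^{-s\Ll}\varphi)$ and apply \eqref{eq:log}.
\end{proof}

\subsection{Design of \texorpdfstring{$\tilde u$}{the linear term}}\label{ss:tilde}

This part is Xiang's construction \cite{xiang}. Given $\lambda>0$, let $N$ be the number of eigenvalues $\tau_i\leq2\lambda$. By the spectral inequality (see \cite{xiang}, or \cite[Section 3]{cgp}), there is $c_\lambda\in(0,1]$ such that $\|\chw P_N\varphi\|^2\geq c_\lambda\|P_N\varphi\|^2$ for all $\varphi\in H$. Set
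\[
\gamma_\lambda=2\lambda/c_\lambda,\qquad\tilde u=-\gamma_\lambda P_Nm,\qquad\A_\lambda=\A+\gamma_\lambda\chw P_N,\qquad\Cc_\lambda=c_\lambda^{-2}P_N+P_N^\perp.
\]
For $\varphi\in D(\A)$, with $X=\|P_N\varphi\|/c_\lambda$ and $Y=\|P_N^\perp\varphi\|$, we have
\[
(\A_\lambda\varphi,\Cc_\lambda\varphi)\geq2\lambda(X^2+Y^2-XY)\geq\lambda(X^2+Y^2)=\lambda(\varphi,\Cc_\lambda\varphi).
\]
Therefore
\begin{equation}\label{eq:xiang}
\|e^{-t\A_\lambda}\|\leq c_\lambda^{-1}e^{-\lambda t},\qquad t\geq0.
\end{equation}

\subsection{Design of \texorpdfstring{$\hat u$}{the rejecting term}}

Assume \ref{G2}. Estimating a disturbance by the injection term of a sliding mode observer is a classical idea \cite{utkin}. Here the injection is allowed to act on all of $\Omega$, which is possible because the observer is only simulated. We then transfer it into $\omega$ by the adjoint of an extension operator.

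By Stein's theorem \cite[Chapter VI, Theorem 5]{stein}, there is a single linear extension operator that is bounded from $L^2(\omega)$ to $L^2(\mathbb{R}^n)$ and from $H^2(\omega)$ to $H^2(\mathbb{R}^n)$. Given $\varphi\in H$, extend $\varphi|_\omega$ in this way and multiply by a fixed function in $C_c^\infty(\Omega)$ that equals one on $\omega$. Call the result $\Ee\varphi$. Then $\Ee$ preserves $D(\A)$, and by elliptic regularity there is $C_0=C_0(\Omega,\omega)$ such that
\begin{equation}\label{eq:ext}
\|\Ee\varphi\|\leq C_0\|\varphi\|\quad(\varphi\in H),\qquad\|\A\Ee\varphi\|\leq C_0\|\A\varphi\|\quad(\varphi\in D(\A)).
\end{equation}
Since $\Ee\chw=\Ee$ and $\chw\Ee=\chw$, the adjoint $\Rr=\Ee^*$ satisfies
\begin{equation}\label{eq:R}
\chw\Rr=\Rr,\qquad\Rr\chw=\chw,\qquad\|\Rr\|\leq C_0.
\end{equation}

The next lemma says that if a bounded source has a small response, then so does its image under $\Rr$.

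\begin{lem}\label{lem:fold}
Let $q'+\A q=f$ on $[t_1,\infty)$, with $\|q\|\leq a$ and $\|f\|\leq b$. Let $w'+\A w=\Rr f$ with $w(t_1)=0$. Then, for all $t\geq t_1$, $h>0$ and $i\geq1$,
\[
\|w(t)\|\leq C_0\big(bh+2a+2a\,\ell(h)\big),\qquad|(w(t),e_i)|\leq4C_0a.
\]
\end{lem}

\begin{proof}
Let $\|\varphi\|=1$ and $\psi(s)=\Ee e^{-s\A}\varphi$. Then
\[
(w(t),\varphi)=\int_0^{t-t_1}(f(t-s),\psi(s))\,ds.
\]
The part of the integral where $s\leq h$ is at most $C_0bh$ in absolute value. For $s>0$ the function $\psi$ is smooth with values in $D(\A)$, and
\[
\frac{d}{ds}(q(t-s),\psi(s))=-(f(t-s),\psi(s))+\big(q(t-s),(\A\Ee-\Ee\A)e^{-s\A}\varphi\big).
\]
We integrate this identity over $(h,t-t_1)$, if that interval is nonempty, and obtain
\begin{equation}\label{eq:comm}
|(w(t),\varphi)|\leq C_0bh+2C_0a+a\int_h^\infty\|(\A\Ee-\Ee\A)e^{-s\A}\varphi\|\,ds.
\end{equation}
By \eqref{eq:ext}, the integrand is at most $2C_0\|\A e^{-s\A}\varphi\|$. The first estimate follows from \eqref{eq:log}. For the second, take $\varphi=e_i$, use $\int_0^\infty\tau_ie^{-s\tau_i}ds=1$, and let $h\to0$.
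\end{proof}

\subsection{Feedback law}

The controller of Theorem \ref{thm:up} is
\begin{equation}\label{eq:law}
\begin{cases}
z'+\A z=\chw u+v,\qquad z(0)=z_0,\\
v\in2\lambda(m-z)+2D\sign(m-z),\\
u=-\gamma_\lambda P_Nm-\Rr v.
\end{cases}
\end{equation}
Here $v$ is measurable and the inclusion holds for almost every $t$. Put $q=y-z$ and $f=\chw d-v$. By \eqref{eq:R} we have $\chw(d-\Rr v)=\Rr f$. The closed-loop system is therefore equivalent to the cascade
\begin{align}
q'+\A q&=f,\qquad f=\chw d-2\lambda(q+\eta)-2D\xi,\qquad\xi\in\sign(q+\eta),\label{eq:q}\\
y'+\A_\lambda y&=\Rr f-\gamma_\lambda\chw P_N\eta.\label{eq:y}
\end{align}
Existence and uniqueness are proved in Section \ref{sec:wp}. We first estimate the solutions.

\begin{lem}\label{lem:obs}
For every solution of \eqref{eq:q} there is $t_1\in[0,\infty)$ such that
\[
\int_0^{t_1}e^{\lambda t}\|f(t)\|\,dt\leq6\|q(0)\|,
\]
and such that $\|q\|\leq8\eps$ and $\|f\|\leq3D+18\lambda\eps$ almost everywhere on $[t_1,\infty)$.
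\end{lem}

\begin{proof}
We have $(\xi,q)=\|q+\eta\|-(\xi,\eta)\geq\|q\|-2\eps$. Hence the energy identity gives
\[
\frac12\frac{d}{dt}\|q\|^2\leq D\|q\|-2\lambda\|q\|(\|q\|-\eps)-2D(\|q\|-2\eps).
\]
Almost everywhere on the set where $\|q\|>8\eps$, it follows that
\[
\frac{d}{dt}\|q\|\leq-\frac{7\lambda}{4}\|q\|-\frac D2,\qquad\|f\|\leq3D+\frac{9\lambda}{4}\|q\|.
\]
So $t_1=\inf\{t\geq0:\|q(t)\|\leq8\eps\}$ is finite, and $\|q\|\leq8\eps$ from that time on. The bound on $f$ after $t_1$ follows from \eqref{eq:q}. On $(0,t_1)$ we have
\[
\frac{d}{dt}\big(e^{\lambda t}\|q\|\big)\leq-e^{\lambda t}\Big(\frac{3\lambda}{4}\|q\|+\frac D2\Big)\leq-\frac16e^{\lambda t}\|f\|,
\]
and integration gives the remaining estimate.
\end{proof}

\begin{proof}[Proof of estimate \eqref{eq:up}]
Let $t_1$ be as in Lemma \ref{lem:obs}. Define $w$ on $[t_1,\infty)$ as in Lemma \ref{lem:fold}, and set $w=0$ on $[0,t_1]$. That lemma applies with $a=8\eps$ and $b=3D+18\lambda\eps$. If $\eps=0$, its second estimate gives $w=0$. If $\eps>0$, the choice $h=\eps/(D+\eps)$ gives
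\[
\|w(t)\|\leq C\eps\sqrt{\log(2+D/\eps)}+18C_0\lambda\eps,\qquad\|P_Nw(t)\|\leq32C_0\sqrt N\,\eps,
\]
with $C$ depending only on $C_0$ and $\tau_1$. By \eqref{eq:y},
\[
(y-w)'+\A_\lambda(y-w)=\mathbf{1}_{\{t<t_1\}}\Rr f-\gamma_\lambda\chw P_N(\eta+w).
\]
Duhamel's formula, \eqref{eq:xiang} and Lemma \ref{lem:obs} yield
\[
\|y(t)-w(t)\|\leq\frac{e^{-\lambda t}}{c_\lambda}\big(\|y_0\|+6C_0\|y_0-z_0\|\big)+\frac{\gamma_\lambda}{\lambda c_\lambda}\big(1+32C_0\sqrt N\big)\eps.
\]
Adding the estimate of $\|w(t)\|$ proves \eqref{eq:up}.
\end{proof}

\begin{rem}\label{rem:nolog}
Let $\omega$ be any nonempty open set, and suppose that $d$ vanishes outside a fixed compact set $\omega_0\subset\omega$. Replace $\Ee$ and $\Rr$ by multiplication by a function $\theta\in C_c^\infty(\omega)$ equal to one on $\omega_0$. The identity $\chw(d-\Rr v)=\Rr f$ remains true. The commutator in \eqref{eq:comm} is now a first-order operator, so the integrand is at most $C\|\A^{1/2}e^{-s\A}\|$, which is integrable on $(0,\infty)$. Letting $h\to0$, we obtain \eqref{eq:up} without the logarithmic term, with constants that depend also on $\omega_0$. If $\omega=\Omega$, the same argument works with $\theta=1$ and no restriction on the support of $d$.
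\end{rem}

\subsection{Arbitrary control regions}

A general open set need not admit an extension operator. Once the noise level is fixed, we can use instead the square root of a penalized bi-Laplacian.

\begin{proof}[Proof of Theorem \ref{thm:any}]
Set
\[
k=D/\eps,\qquad\Lambda=(\A^2+k^2\chw)^{1/2},\qquad W=\A\Lambda^{-1}.
\]
Then $D(\Lambda^2)=D(\A^2)$, $D(\Lambda)=D(\A)$ and $\|\Lambda\psi\|^2=\|\A\psi\|^2+k^2\|\chw\psi\|^2$. In particular $\|W\|\leq1$ and $\|\Lambda^{-1}\chw\|=\|\chw\Lambda^{-1}\|\leq1/k$.

Since $\A^2\leq\Lambda^2\leq(\A+k)^2$, the operator monotonicity of the square root gives $\A\leq\Lambda\leq\A+k$. Thus $S=\Lambda-\A$ extends to a bounded self-adjoint operator, and
\[
\|S\|\leq k,\qquad\|\Lambda^{-1}S\|=\|S\Lambda^{-1}\|=\|I-W\|\leq2.
\]
(Formally $\A S+S\A+S^2=k^2\chw$, so $S$ is the classical stationary Kalman--Bucy gain.) Consider the controller
\begin{equation}\label{eq:lin}
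\begin{cases}
z'+\A z=\chw u+S(m-z),\qquad z(0)=m(0),\\
u=\hat u:=-k^2\Lambda^{-1}(m-z).
\end{cases}
\end{equation}
The closed loop is a bounded linear perturbation of two heat equations. It is therefore well posed, and the controller is admissible.

Put $q=y-z$ and $Q=S-k^2\chw\Lambda^{-1}$, so that $\|Q\|\leq2k$. Then $q(0)=-\eta(0)$ and
\[
q'+\Lambda q=f_1:=\chw d-S\eta,\qquad z'+\A z=Q(q+\eta).
\]
We have $\|f_1\|\leq2D$ and $\|\Lambda^{-1}f_1\|\leq3\eps$. Estimate \eqref{eq:log2}, with $h=1/k$, gives
\begin{equation}\label{eq:qlin}
\|q(t)\|\leq\eps+2\eps+3\eps\,\ell(1/k)=3R.
\end{equation}

Inserting \eqref{eq:qlin} directly in the equation for $z$ would lose a second factor $\ell(1/k)$, so we decouple the two equations first. If $\psi\in D(\Lambda)$, then $\Lambda^{-1}\psi\in D(\A^2)$ and $k^2\chw\Lambda^{-1}\psi=\Lambda\psi-\A W\psi$. Hence
\begin{equation}\label{eq:syl}
Q\psi=\A W\psi-\A\psi=\A W\psi-W\Lambda\psi.
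\end{equation}
By density, $\A^{-1}Q=W-I$. The functions $q$ and $z$ are strong solutions for $t>0$, so \eqref{eq:syl} shows that $x=z-Wq$ satisfies
\[
x'+\A x=f_2:=Q\eta-Wf_1.
\]
Here $\|x(0)\|\leq\|y_0\|+2\eps$, $\|f_2\|\leq4D$, and
\[
\|\A^{-1}f_2\|=\|(W-I)\eta-\Lambda^{-1}f_1\|\leq5\eps.
\]
Another application of \eqref{eq:log2} with $h=1/k$ gives $\|x(t)\|\leq e^{-\tau_1t}\|y_0\|+6R$. Since $y=x+(I+W)q$, estimate \eqref{eq:any} follows.

For the last assertion, take $u=\tilde u+\hat u$ in \eqref{P} and in the first line of \eqref{eq:lin}, with $\tilde u$ as in Section \ref{ss:tilde}. This changes neither $q$ nor $\hat u$, which depend only on $d$ and $\eta$. Let $w'+\A w=\chw(\hat u+d)$ with $w(0)=0$. Estimate \eqref{eq:any} with zero initial state gives $\|w\|\leq12R$. Finally,
\[
(y-w)'+\A_\lambda(y-w)=-\gamma_\lambda\chw P_N(w+\eta),
\]
and \eqref{eq:xiang} gives the desired bound.
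\end{proof}

\section{Well-Posedness}\label{sec:wp}

It remains to solve \eqref{eq:q}--\eqref{eq:y}. The noise makes the monotone term depend on time in a merely measurable way. We therefore argue directly with the Yosida approximation of the sign, which is also used in \cite{cgp}.

\begin{prop}\label{prop:wp}
Assume \ref{A1} and \ref{A2}. For every $q_0\in H$, there is a unique $q\in C([0,\infty);H)$ with $q(0)=q_0$ that solves \eqref{eq:q} for some measurable $\xi$. The function $\xi$ is unique almost everywhere.
\end{prop}

\begin{proof}
For $\sigma>0$ let $\alpha_\sigma(x)=x/\max\{\sigma,\|x\|\}$. This map is Lipschitz on $H$, with $\|\alpha_\sigma(x)\|\leq1$ and $(\alpha_\sigma(x),x)\geq\|x\|-\sigma$. These two inequalities imply
\begin{equation}\label{eq:almost}
\big(\alpha_\sigma(x)-\alpha_{\sigma'}(x'),x-x'\big)\geq-\sigma-\sigma'.
\end{equation}
Let $q_\sigma$ be the global solution of the equation in \eqref{eq:q} with $\xi$ replaced by $\xi_\sigma=\alpha_\sigma(q_\sigma+\eta)$, and with $q_\sigma(0)=q_0$. The energy identity and \eqref{eq:almost} give
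\[
\|q_\sigma(t)-q_{\sigma'}(t)\|^2\leq4D(\sigma+\sigma')t.
\]
Thus, for each $T$, the functions $q_\sigma$ converge in $C([0,T];H)$ to some $q$ as $\sigma\to0$. Along a sequence, $\xi_\sigma$ converges weakly in $L^2(0,T;H)$ to some $\xi$ with $\|\xi\|\leq1$ almost everywhere. The equation passes to the limit in Duhamel's formula. Moreover,
\[
\int_0^T(\xi,q+\eta)\,dt=\lim\int_0^T(\xi_\sigma,q_\sigma+\eta)\,dt\geq\int_0^T\|q+\eta\|\,dt.
\]
Since $(\xi,q+\eta)\leq\|q+\eta\|$, equality holds almost everywhere. That is, $\xi\in\sign(q+\eta)$.

The sign is monotone, so the distance between two solutions with the same $d$ and $\eta$ is nonincreasing. This gives uniqueness of $q$, and the equation then determines $\xi$. By uniqueness, the solutions on the intervals $[0,T]$ fit together into a global one.
\end{proof}

Once $q$ and $\xi$ are known, \eqref{eq:y} is a linear equation with a locally bounded right-hand side, and it has a unique solution $y$. Setting $z=y-q$ and $v=\chw d-f$ gives the unique solution of \eqref{P} with \eqref{eq:law}. This completes the proof of Theorem \ref{thm:up}.

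\section{Concluding Remarks and Perspectives}\label{sec:cr}

Under \ref{G1} and for large $D/\eps$, we have shown that the best accuracy in the problem of \cite{cgp} with measurement noise is of order $\eps\sqrt{\log(D/\eps)}$. Under \ref{G2}, this accuracy is compatible with exact rejection and with any decay rate. By Remark \ref{rem:nolog}, the logarithm is due to the disturbance reaching the edge of the control region. It can be avoided by taking the actuator slightly larger than the disturbed region.

The proof of \eqref{eq:any} uses no property of the Laplacian other than self-adjointness and the bound $\A\geq\tau_1>0$. It applies, with the same constant, to $y'+\A y=B(u+d)$ for any operator $B$ of norm at most one. One takes $\Lambda=(\A^2+k^2BB^*)^{1/2}$ and $\hat u=-k^2B^*\Lambda^{-1}(m-z)$. This covers the Stokes system of \cite{cgpp}. By Theorem \ref{thm:low}, the heat equation under \ref{G1} has the worst possible order in this whole class of systems.

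Several questions remain open. The controllers constructed here are dynamic, and we do not know whether a static feedback can reach the optimal order, nor whether the bound of Corollary \ref{cor:lip} is attained. We also do not know whether Theorem \ref{thm:up} extends to every open control region. Finally, when $\partial\omega$ is smooth, one may ask whether the optimal error divided by $\eps\sqrt{\log(D/\eps)}$ converges, as $D/\eps\to\infty$, to a constant independent of the geometry.

\end{document}
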